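# Allocating 1-Bit Measurements for Mixed-Resolution LMMSE Estimation: Approximation Ratios That Are Optimal Under the Strongish Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Berman and Routtenberg divide a power budget $P$ between analog and 1-bit measurements of a Gaussian vector so as to minimize the error of the linear minimum mean-squared error (LMMSE) estimator. Their exact solution requires a white prior and a 1-bit matrix that repeats one orthogonal block. We determine how much of this tractability survives when the prior covariance is arbitrary and the 1-bit rows are chosen, with repetition allowed, from a given list. The analog matrix is still chosen whole from prescribed options. First, we give a randomized algorithm, polynomial in the input length and $P$, whose expected error is within a factor $(1+\epsilon)\min\{1/\alpha,\,C\sqrt{\log P}\}$ of the optimum. Here $\alpha=\frac2\pi\arccos\frac{\gamma}{1+\gamma}$, $\gamma$ bounds the signal-to-noise ratio (SNR) of the 1-bit rows, and $C$ is an absolute constant. Second, we show that both terms are optimal under the Strongish Planted Clique Hypothesis: no polynomial-time algorithm attains a constant below $1/\alpha$ at any fixed SNR, or a computable ratio $o(\sqrt{\log P})$ at unrestricted SNR. Finally, we prove a weaker lower bound assuming only $\mathsf{NP}\ne\mathsf{RP}$. At 0 dB it equals $1.467$, while $1/\alpha=1.5$.

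## I. Introduction

One-bit analog-to-digital converters (ADCs) save power in sensor networks and multiple-input multiple-output (MIMO) receivers. Their outputs are often processed linearly, since the Bussgang theorem and the arcsine law give the LMMSE estimator explicitly [2]. Deciding which measurements to take is harder. Quantization errors are correlated, so they may accumulate or cancel, depending on the whole design.

Existing analyses of this exact model rely on symmetry. The mean-squared error (MSE) is known for pilots with a circulant Gram matrix [3], and optimal pilots are known for a noiseless scalar channel [4]. For noiseless sign measurements of a white vector, asymptotically optimal unconstrained matrices are known in high dimension [5]. For mixed-resolution data, Berman and Routtenberg [1] introduce the linear Gaussian orthonormal (LGO) model and allocate its power budget by a one-dimensional search. They describe the general case as an integer program with no simple relaxation.

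Approximation guarantees have mostly been developed for unquantized measurements. They include greedy bounds that weaken as the SNR grows [6], volume sampling [7], and algorithms for sparse ridge regression [8]. Sensor selection for Kalman filtering has no constant-factor approximation unless $\mathsf P=\mathsf{NP}$ [9]. Recent work also places sensors of two fidelities [10], and allocates bits under an additive, uncorrelated model of quantization noise [11]. We know of no earlier matching upper and lower bounds on the approximation ratio under the arcsine law.

In this work, we obtain such bounds for rows chosen from an arbitrary list. Under the Strongish Planted Clique Hypothesis (SPCH) [12], the constant $\alpha$ in the closed-form MSE of [1] determines the limit of efficient allocation: at fixed SNR, the infimum of the achievable ratios is exactly $1/\alpha$. Although $1/\alpha$ diverges with the SNR, we show unconditionally that a ratio $O(\sqrt{\log P})$ is achievable at every SNR and in every dimension. Under the SPCH, this order is optimal too.

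The upper bound $1/\alpha$ combines two known tools, the squared group-lasso form of Bayesian design [13] and Maurey's sampling argument [14]. Our main contributions are the SNR-free bound and the matching lower bounds. The former rests on a dimension-free transport inequality, whose proof uses Nazarov's facet argument (see [15]) and a Gaussian integral familiar from the Wills functional [16]. The latter borrow secret sharing by linear codes [17], telescoping bias removal [18], a random-graph union bound in the style of [12], and fortification of games [19].

Section II formulates the problem. Section III gives the algorithm and the lower bounds, Section IV discusses special cases, and Section V concludes. Proofs are in the appendices.

*Notation:* We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and for the size of a set. For a random vector, $\|\mathbf y\|^2=\mathrm E|\mathbf y|^2$. The quantizer $\mathcal Q(z)=(\operatorname{sgn}\operatorname{Re}z+j\operatorname{sgn}\operatorname{Im}z)/\sqrt2$ acts entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences. Symbols introduced in an appendix are local to it.

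## II. System Model

### A. Mixed-Resolution Measurement Model

As in the general model of [1], let $\boldsymbol\theta\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ in $\mathbb C^M$, with $\boldsymbol\Sigma\succ0$, and
$$\mathbf x_a=\mathbf H\boldsymbol\theta+\mathbf w_a,\qquad \mathbf x_q=\mathcal Q(\mathbf G\boldsymbol\theta+\mathbf w_q).\tag{1}$$
The noises are white complex Gaussian with variances $\sigma_a^2,\sigma_q^2>0$, independent of each other and of $\boldsymbol\theta$. The matrices $\mathbf H$ and $\mathbf G$ have $N_a$ and $N_q$ rows.

An instance also specifies two lists:

- a list $\mathcal H$ of admissible analog matrices, which includes the empty matrix;
- a list of candidate 1-bit rows $\mathbf g_1^T,\dots,\mathbf g_m^T$.

A *design* consists of some $\mathbf H\in\mathcal H$ and a matrix $\mathbf G$ whose rows are candidates. A candidate may be repeated, with fresh noise each time.

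Let $\gamma>0$ be an upper bound on the SNRs $\|\mathbf g_i^T\boldsymbol\theta\|^2/\sigma_q^2$, and put
$$r=\frac{\gamma}{1+\gamma},\qquad \alpha=\frac2\pi\arccos r,\qquad \kappa=\frac{2r}{\pi}.\tag{2}$$
The LGO designs have $\boldsymbol\Sigma=\mathbf I$ and use all rows of one scaled unitary matrix equally often. For them, (2) gives the constant $\alpha$ of [1, Theorem 1].

Gaussian dither of variance $\sigma_d^2$ is equivalent to scaling a row by $\sigma_q/(\sigma_q^2+\sigma_d^2)^{1/2}$. Any finite grid of dither levels can therefore be included in the candidate list without increasing $\gamma$.

### B. LMMSE Estimation

Let $\mathrm{MSE}(\mathbf H,\mathbf G)$ be the error $\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2$ of the LMMSE estimator. The joint law of $(\boldsymbol\theta,\mathbf x_a,\mathbf x_q)$ is invariant under multiplication by $j$, so all pseudo-covariances vanish. Hence this estimator is also optimal among real-linear estimators.

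For a standard real Gaussian vector $\mathbf z$ and unit vectors $\mathbf u,\mathbf u'$, the Bussgang theorem and the arcsine law read
$$\begin{aligned}
\mathrm E[\mathbf z\operatorname{sgn}(\mathbf u\cdot\mathbf z)]&=\sqrt{2/\pi}\,\mathbf u,\\
\mathrm E[\operatorname{sgn}(\mathbf u\cdot\mathbf z)\operatorname{sgn}(\mathbf u'\cdot\mathbf z)]&=\tfrac2\pi\arcsin(\mathbf u\cdot\mathbf u')=\sum_{l\text{ odd}}c_l(\mathbf u\cdot\mathbf u')^l.
\end{aligned}\tag{3}$$
Here $c_1=2/\pi$, $\sum_l c_l=1$, and $c\,l^{-3/2}\le c_l\le C\,l^{-3/2}$ for odd $l$. These formulas give every covariance needed below.

### C. Optimization of MSE

With the power model of [1] for $b$-bit and 1-bit ADCs, and a budget $P\ge2$, the problem is
$$\mathrm{MSE}^*=\min_{\mathbf H,\mathbf G}\ \mathrm{MSE}(\mathbf H,\mathbf G)\quad\text{s.t.}\quad 2^bN_a+2N_q\le P.\tag{4}$$
In [1], the numbers of measurements and a dither level are optimized. Problem (4) also chooses the 1-bit rows.

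A randomized algorithm has *ratio* $\rho$ if it always returns a feasible design and its expected MSE is at most $\rho\,\mathrm{MSE}^*$. *Polynomial time* means polynomial in the input length and in $P$, as for the search in [1].

## III. Optimization for the General Measurement Model

### A. Resource Allocation

An extra measurement never increases the LMMSE error. For a given $\mathbf H$, we may therefore allow $N=\lfloor(P-2^bN_a)/2\rfloor$ quantized measurements. We use two convex relaxations, with variables $\mathbf A\in\mathbb C^{M\times N_a}$ and weights $\mathbf f\in\mathbb C^M$.

The first uses the conditional means $\bar x_i=\mathrm E[\mathcal Q(\mathbf g_i^T\boldsymbol\theta+w)\mid\boldsymbol\theta]$, where $w\sim\mathcal{CN}(0,\sigma_q^2)$:
$$F_1=\min\ \Big\|\boldsymbol\theta-\mathbf A\mathbf x_a-\sum_i\mathbf f_i\bar x_i\Big\|^2+\frac1N\Big(\sum_i|\mathbf f_i|\Big)^2.\tag{5}$$

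At high SNR, two measurements can have a difference of very small variance, and (5) overcharges large opposite weights on them. The second relaxation prices differences directly. Form a pool of $N$ copies of each candidate measurement, each with its own noise. Let $\mathcal S$ consist of the real and imaginary signs of all pool members, together with their negatives. With sums over distinct $s,s'\in\mathcal S$, define
$$F_2=\min\ \Big\|\boldsymbol\theta-\mathbf A\mathbf x_a-\sum_{s,s'}\mathbf f_{ss'}(s-s')\Big\|^2+\frac{\big(\sum_{s,s'}|\mathbf f_{ss'}|\,\|s-s'\|\big)^2}{\lfloor N/2\rfloor}.\tag{6}$$

**Algorithm 1: Resource Allocation.** For each affordable $\mathbf H\in\mathcal H$, list all designs if $N\le1$. Otherwise, list the following two designs.

1. Solve (5), and draw $N$ candidates independently with probabilities proportional to $|\mathbf f_i|$.
2. Solve (6), and draw $\lfloor N/2\rfloor$ pairs independently with probabilities proportional to $|\mathbf f_{ss'}|\,\|s-s'\|$. Take the pool members that occur in these pairs.

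If all weights in a step vanish, that step takes no 1-bit measurement. Return the listed design of least MSE.

**Theorem 1.** *For every $\epsilon>0$, Algorithm 1 can be implemented in time polynomial in the input length, $P$ and $\log(1/\epsilon)$ so that its ratio for (4) is at most*
$$(1+\epsilon)\min\{1/\alpha,\ C\sqrt{\log P}\}.$$

*Proof:* See Appendix A.

The second bound comes from the following inequality between a transport cost and the quadratic form of the energy distance [20].

**Lemma 1.** *Let $X$ be a set of $k\ge2$ points in a Euclidean space. Let $\boldsymbol\mu_x$, $x\in X$, be real vectors with zero sum, and put*
$$\mathcal E=-\sum_{x,y\in X}(\boldsymbol\mu_x\cdot\boldsymbol\mu_y)\,|x-y|.$$
*There are vectors $\mathbf f_{xy}$ with $\boldsymbol\mu_x=\sum_y(\mathbf f_{xy}-\mathbf f_{yx})$ and*
$$\Big(\sum_{x,y}|\mathbf f_{xy}|\,|x-y|^{1/2}\Big)^2\le Ck\sqrt{\log k}\;\mathcal E.$$

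*Proof:* See Appendix B.

### B. Lower Bounds

The SPCH [12, Hypothesis 1] asserts that the following holds for some $\delta\in(0,1/2)$. No algorithm running in time $n^{o(\log n)}$ accepts the random graph $\mathcal G(n,1/2)$ with probability at most $1/3$, yet accepts with probability at least $2/3$ when a random clique of size $\lceil n^\delta\rceil$ is planted.

**Theorem 2.** *Assume the SPCH. The following hold for (4), even without analog measurements.*

*a) For every fixed $\gamma>0$, no randomized polynomial-time algorithm has a constant ratio below $1/\alpha$ on the instances with SNR at most $\gamma$.*

*b) If the SNR is unrestricted, no such algorithm has ratio $\rho(P)$ for any computable function $\rho(P)=o(\sqrt{\log P})$.*

*Proof:* See Appendix D.

**Theorem 3.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. For every fixed $\gamma>0$, no randomized polynomial-time algorithm has a constant ratio below $1/(1-\kappa)$ on the instances with SNR at most $\gamma$.*

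*Proof:* See Appendix E.

Both reductions hide a design in which interference cancels. Cancelling the linear term of (3) gives Theorem 3. Theorem 2 requires cancellation to arbitrarily high order.

The reductions share one construction. A *signed system* is a nonempty list of equal-sized subsets $S$ of a finite set $\Omega$, each with a sign $\chi(S)\in\{\pm1\}$. Let $\mathbf u_S$ be the indicator vector of $S$, scaled to unit norm.

- A family of $k$ members is *$\beta$-cancelling* if $\mathbf u_S\cdot\mathbf u_{S'}\le1/4$ for distinct members and
$$\sum_{S,S'}\chi(S)\chi(S')\,\tfrac2\pi\arcsin(r\,\mathbf u_S\cdot\mathbf u_{S'})\le\beta k.\tag{7}$$
- A sequence $S_1,\dots,S_N$ of members, possibly repeated, is *$\eta$-decodable* if for every odd $l$ some function $\psi_l:\Omega^l\to\{\pm1\}$ satisfies
$$\Pr[\psi_l(\omega_1,\dots,\omega_l)\ne\chi(S_t)]\le\eta^l.$$
Here $t$ is uniform and, given $t$, the $\omega_i$ are independent and uniform in $S_t$.

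**Proposition 1.** *Given a signed system, an SNR $\gamma$, and integers $k\ge1$ and $L\ge4$, one can build in polynomial time an instance of (4) with SNR at most $\gamma$, no analog measurements and $P=2kL^2$, with the following properties.*

*1) If the system has a $\beta$-cancelling family of size $k$, then*
$$\mathrm{MSE}^*\le\frac{\alpha+\beta+4/\sqrt L}{\kappa L}.\tag{8}$$

*2) If every sequence of $kL^2$ members is $\eta$-decodable, where $\eta\le r/4$, then*
$$\mathrm{MSE}^*\ge\Big[1+\kappa L\Big((1-L^{-1/2})^{-1/2}+C\sqrt{\eta/r^3}\Big)^2\Big]^{-1}.\tag{9}$$

*Proof:* See Appendix C.

Let $\Gamma$ be the right side of (9) divided by that of (8). For fixed $\gamma$, we have $\Gamma\cdot(\alpha+\beta)\to1$ as $\eta\to0$ and $L\to\infty$.

An algorithm with ratio at most $(1-\epsilon)\Gamma$ distinguishes the two cases. Run it $O(1/\epsilon)$ times, and accept if some output has MSE below the bound in (9). This never happens in case 2. By Markov's inequality, it happens with probability at least $0.9$ in case 1.

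## IV. Special Cases

### A. A Scalar Parameter in Correlated Interference

In the instances of Proposition 1, the prior is diagonal and one coordinate carries almost all of its trace. The other coordinates act as interference shared among the sensors. Thus, Theorems 2 and 3 already apply to a sensor network that estimates one scalar in correlated Gaussian interference. With identical sensors and no interference, this is the scalar problem solved exactly in [1].

### B. Pilot Selection in Mixed-ADC MIMO

Let $\boldsymbol\theta$ be the channel from $M$ users to one antenna that switches between ADC resolutions, and let the candidates be a finite codebook of pilot vectors. Theorem 1 allows unequal path losses, correlated channels and nonorthogonal pilots.

The table evaluates our bounds for (4). Its first three rows span the SNR range in which the simulations of [1] favor mixed resolution.

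| SNR $\gamma$ | Lower bound if $\mathsf{NP}\ne\mathsf{RP}$ | Threshold $1/\alpha$ under the SPCH |
|---|---|---|
| 0.5 | 1.269 | 1.276 |
| 1 | 1.467 | 1.500 |
| 5 | 2.130 | 2.682 |
| 100 | 2.705 | 11.15 |

## V. Conclusion

The allocation problem of [1] remains approximable for arbitrary Gaussian priors and arbitrary lists of repeatable 1-bit rows. Under the SPCH, the worst-case price of polynomial time is $1/\alpha$ at fixed SNR, and of order $\sqrt{\log P}$ at unrestricted SNR. The hard instances have large dimension and a nonwhite prior. We leave open whether better ratios are possible when $\boldsymbol\Sigma=\mathbf I$.

## Appendix A: Proof of Theorem 1

Fix an optimal design, padded to have exactly $N$ quantized measurements, and consider the iteration with its matrix $\mathbf H$. The case $N\le1$ is solved exactly, so let $N\ge2$.

*Rounding.* Let $Y_1,\dots,Y_n$ be i.i.d. elements of a Hilbert space, with mean $\bar Y$ and norm $B$. The expected squared distance of their average from a fixed point exceeds that of $\bar Y$ by at most $B^2/n$.

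For (5), take $B=\sum_i|\mathbf f_i|$ and $Y=B\mathbf f_ix/|\mathbf f_i|$, where $i$ is the drawn candidate and $x$ is its fresh measurement. Apply the bound in $\mathbb C^M$, conditionally on $(\boldsymbol\theta,\mathbf x_a)$.

For (6), take $B=\sum|\mathbf f_{ss'}|\,\|s-s'\|$ and
$$Y=\frac{B\,\mathbf f_{ss'}(s-s')}{|\mathbf f_{ss'}|\,\|s-s'\|},$$
and apply the bound in the space of square-integrable random vectors.

In both cases, $\mathbf A\mathbf x_a$ plus the average is a real-linear estimator for a feasible design. The expected MSEs of the two designs are therefore at most $F_1$ and $F_2$.

*Bound on $F_1$.* Write the optimal estimator as $\mathbf A\mathbf x_a+\sum_{t=1}^N\mathbf a_tx_t$, where $x_t$ uses candidate $i_t$. Conditional independence gives
$$\mathrm{MSE}^*=\Big\|\boldsymbol\theta-\mathbf A\mathbf x_a-\sum_t\mathbf a_t\bar x_{i_t}\Big\|^2+\sum_t|\mathbf a_t|^2\big(1-\|\bar x_{i_t}\|^2\big).$$
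Applying (3) to two copies of a measurement shows that $1-\|\bar x_i\|^2\ge\alpha$. Choose $\mathbf f_i=\sum_{t:i_t=i}\mathbf a_t$. Since $(\sum_t|\mathbf a_t|)^2\le N\sum_t|\mathbf a_t|^2$, we get $F_1\le\mathrm{MSE}^*/\alpha$.

*Bound on $F_2$.* Let the standard real Gaussian vector $\mathbf z$ generate $\boldsymbol\theta$ and all noises linearly. View the optimal design as part of the pool. Rewrite its estimator as $\mathbf A\mathbf x_a+\sum_{t=1}^{2N}\mathbf a_ts_t$, with new coefficients $\mathbf a_t\in\mathbb R^{2M}$ and signs $s_t=\operatorname{sgn}(\mathbf u_t\cdot\mathbf z)$, $|\mathbf u_t|=1$.

The variables $s_t-\sqrt{2/\pi}\,\mathbf u_t\cdot\mathbf z$ are uncorrelated with $\mathbf z$. By (3),
$$\mathrm{MSE}^*\ge\sum_{l\ge3,\ l\text{ odd}}c_l\Big|\sum_t\mathbf a_t\otimes\mathbf u_t^{\otimes l}\Big|^2.\tag{10}$$

Apply Lemma 1 to the $4N$ points $\pm\mathbf u_t^{\otimes3}$, with weights $\pm\mathbf a_t/2$. These points are distinct because each sign has its own noise coordinate. For unit vectors $x,y$, the binomial series gives $|x-y|=\sqrt2-\sum_{n\ge1}d_n(x\cdot y)^n$, with $0<d_n\le Cn^{-3/2}$. The even terms cancel in $\mathcal E$, and $d_n\le Cc_{3n}$ for odd $n$. Thus, by (10),
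$$\mathcal E=\sum_{n\text{ odd}}d_n\Big|\sum_t\mathbf a_t\otimes\mathbf u_t^{\otimes3n}\Big|^2\le C\,\mathrm{MSE}^*.$$

For $x=\mathbf u^{\otimes3}$, let $s_x=\operatorname{sgn}(\mathbf u\cdot\mathbf z)$. If $y=\mathbf u'^{\otimes3}$, then $|x-y|^2\ge\frac34|\mathbf u-\mathbf u'|^2$, so
$$\|s_x-s_y\|^2=\tfrac4\pi\arccos(\mathbf u\cdot\mathbf u')\le2|\mathbf u-\mathbf u'|\le3|x-y|.$$
The vectors from Lemma 1 satisfy $\sum_{x,y}\mathbf f_{xy}(s_x-s_y)=\sum_t\mathbf a_ts_t$. Substituting them in (6) yields
$$F_2\le\mathrm{MSE}^*+\frac{CN\sqrt{\log(4N)}}{\lfloor N/2\rfloor}\,\mathrm{MSE}^*\le C\sqrt{\log P}\;\mathrm{MSE}^*.$$

*Running time.* Both relaxations are second-order cone programs of polynomial size, with coefficients given by (3). Since the noise variances are positive and $\boldsymbol\Sigma\succ0$, their minimizers and $1/\mathrm{MSE}^*$ are at most exponential in a polynomial of the input length and $P$. Solving them to polynomially many bits therefore costs only the factor $1+\epsilon$. ∎

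## Appendix B: Proof of Lemma 1

By finite-dimensional norm duality, the least value of $\sum|\mathbf f_{xy}||x-y|^{1/2}$ equals the maximum of $\sum_x\boldsymbol\mu_x\cdot\phi(x)$ over vector-valued functions with $|\phi(x)-\phi(y)|^2\le|x-y|$. Fix such a $\phi$.

*Step 1: Decomposition over scales.* Let $n_s$ be the density of $\mathcal N(0,s^2\mathbf I)$, and let $\nu(\xi)$ be the point of $X$ nearest to $\xi$. Define
$$\Phi=\phi\circ\nu,\quad D_s=\Phi-n_s*\Phi,\quad W_s(\xi)=\max_{x\in X}n_s(\xi-x),\quad V(s)=\int W_s\le k.$$
Put $I(s)=\sum_x\boldsymbol\mu_x\cdot(n_s*\Phi)(x)$. Then $I(0+)=\sum_x\boldsymbol\mu_x\cdot\phi(x)$. Also $I(\infty)=0$, because $\Phi$ is bounded and the weights sum to zero. Telescoping gives
$$I(0+)\log\sqrt2=\int_0^\infty\big(I(s)-I(\sqrt2s)\big)\frac{ds}s.$$

For $v>0$, let $q_x(\xi,v)=(1-v/n_s(\xi-x))_+$. This function vanishes for $v\ge W_s(\xi)$, and its integral over $v$ is $n_s(\xi-x)/2$. Since $n_{\sqrt2s}=n_s*n_s$,
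$$I(s)-I(\sqrt2s)=2\iint D_s(\xi)\cdot\sum_x\boldsymbol\mu_xq_x(\xi,v)\,dv\,d\xi.$$
Set
$$A(s)=\iint\Big|\sum_x\boldsymbol\mu_xq_x\Big|^2dv\,d\xi,\qquad B(s)=\int W_s|D_s|^2\,d\xi.$$
Two applications of the Cauchy–Schwarz inequality give
$$I(0+)^2\le C\int_0^\infty A(s)\,ds\ \int_0^\infty B(s)\,\frac{ds}{s^2}.\tag{11}$$

*Step 2: The first integral.* For $0<a\le a'$, direct integration gives
$$\int_0^\infty\big[(1-v/a)_+-(1-v/a')_+\big]^2dv=\frac{(a'-a)^2}{3a'}\le\frac43\big(\sqrt{a'}-\sqrt a\big)^2.$$
Hence $\iint(q_x-q_y)^2=\omega(|x-y|/s)$ for a function $\omega$ with $0\le\omega(t)\le\frac83(1-e^{-t^2/8})$. Since the weights sum to zero, $A(s)=-\frac12\sum_{x,y}(\boldsymbol\mu_x\cdot\boldsymbol\mu_y)\,\omega(|x-y|/s)$. Therefore $\mathcal E\ge0$ and
$$\int_0^\infty A(s)\,ds=\frac{\mathcal E}2\int_0^\infty\frac{\omega(t)}{t^2}\,dt\le C\mathcal E.\tag{12}$$

*Step 3: A Gaussian form of $B$.* Jensen's inequality gives
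$$B(s)\le\iint W_s(\xi)\,n_s(\zeta-\xi)\,|\nu(\xi)-\nu(\zeta)|\,d\xi\,d\zeta.$$
Fix $\zeta$ and let $y=\nu(\zeta)$. As a function of $\xi$, the product $n_s(\xi-y)n_s(\zeta-\xi)$ equals $W_{\sqrt2s}(\zeta)$ times the density of
$$\xi=\frac{y+\zeta}2+\frac{s}{\sqrt2}Z,\qquad Z\sim\mathcal N(0,\mathbf I).$$
The function $h_x(Z)=\log[n_s(\xi-x)/n_s(\xi-y)]$ is affine. For $x\ne y$ its gradient is $\tau_xe_x$, where $\tau_x=|x-y|/(\sqrt2s)$ and $e_x=(x-y)/|x-y|$.

Let $h=\max_xh_x\ge h_y=0$. Then $W_s(\xi)=e^hn_s(\xi-y)$, and $|\nu(\xi)-y|=\sqrt2s|\nabla h|$ almost everywhere. Consequently,
$$\begin{aligned}
B(s)/s&\le\sqrt2\int W_{\sqrt2s}(\zeta)\,\mathrm E\big[e^h|\nabla h|\big]\,d\zeta,\\
V(s)-V(\sqrt2s)&=\int W_{\sqrt2s}(\zeta)\,\mathrm E[e^h-1]\,d\zeta.
\end{aligned}\tag{13}$$

*Step 4: The facet argument.* We claim that, for $T>0$,
$$\mathrm E\big[e^h|\nabla h|\big]\le(1+T)\,\mathrm E[e^h-1]+\sum_{x\ne y}\tau_x\,\mathrm E\big[e^{h_x}\mathbf 1\{e_x\cdot Z>T\}\big].\tag{14}$$
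By the coarea formula, the left side is the integral over $u>0$ of $e^u$ times the Gaussian surface area of the polyhedron $\{h\le u\}$.

Each facet lies in a hyperplane $\{h_x=u\}=\{e_x\cdot Z=t\}$. Its Gaussian area is $p\varphi(t)$ for some $p\le1$, where $\varphi$ is the standard normal density. The outward normal half-cylinder over the facet has measure $p\int_t^\infty\varphi$. By convexity, these half-cylinders are disjoint up to null sets and lie in $\{h>u\}$.

For $t\le T$, the Mills ratio bound gives $\varphi(t)\le(1+T)\int_t^\infty\varphi$. Such facets thus have total area at most $(1+T)\Pr(h>u)$. Every other facet has area at most $\varphi(t)$. Integrating against $e^u\,du$, with $du=\tau_x\,dt$ for the latter facets, proves (14).

*Step 5: Summation.* Insert (14) in (13) and integrate against $ds/s$. The first term telescopes, because
$$\int_0^\infty\big(V(s)-V(\sqrt2s)\big)\frac{ds}s\le k\log\sqrt2.$$

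For the last term, fix an ordered pair $(x,y)$. The factor $e^{h_x}$ changes the density of $(\xi,\zeta)$ to $n_s(\xi-x)n_s(\zeta-\xi)$, restricted to $\nu(\zeta)=y$. Write $\xi=x+sZ_1$ and $\zeta=\xi+sZ_2$, and define the independent standard normal variables
$$G_1=e_x\cdot(Z_1-Z_2)/\sqrt2,\qquad G_2=-e_x\cdot(Z_1+Z_2)/\sqrt2.$$
Then $e_x\cdot Z=\tau_x+G_1$, and $\nu(\zeta)=y$ forces $\tau_x\le2G_2$. Changing variables from $s$ to $\tau=\tau_x$, the pair contributes at most $\sqrt2$ times
$$\int_0^\infty\Pr(\tau+G_1>T,\ \tau\le2G_2)\,d\tau\le\mathrm E\big[2|G_2|\mathbf 1\{G_1+2G_2>T\}\big]\le2e^{-T^2/20}.$$
Take $T=\sqrt{40\log k}$, so that all pairs together contribute $O(1)$. Hence $\int_0^\infty B(s)s^{-2}ds\le Ck\sqrt{\log k}$. Together with (11) and (12), this proves the lemma. ∎

## Appendix C: Proof of Proposition 1

*Construction.* Put $N=kL^2$ and $\varepsilon^2=1/(kL)\le1/4$. Let $\theta_0\sim\mathcal{CN}(0,1)$ and the standard complex Gaussian vectors $\mathbf z_1,\dots,\mathbf z_{L^2}\in\mathbb C^\Omega$ be independent. Set $\boldsymbol\theta=(\theta_0,\delta\mathbf z_1,\dots,\delta\mathbf z_{L^2})$, where $\delta>0$ and $\delta^2L^2|\Omega|\le L^{-3/2}$. The coordinates other than $\theta_0$ then add at most $L^{-3/2}$ to any MSE.

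Take $\sigma_q=1$. For each member $S$ and each block $i\le L^2$, include the candidate with noiseless output
$$\sqrt\gamma\,\big(\varepsilon\theta_0+\sqrt{1-\varepsilon^2}\,\chi(S)\,\mathbf u_S^T\mathbf z_i\big).$$
Truncating entries toward zero preserves the SNR bound. Since the measurement covariance is at least $\alpha\mathbf I$, polynomially many bits make the effect on every MSE negligible, and we ignore it.

All rows are real, so the real and imaginary parts give two independent copies of one problem. We work with this real problem, normalized so that $\theta_0\sim\mathcal N(0,1)$.

Consider a design $(S_t,i_t)_{t\le N}$. Smaller designs can be padded to this size. Let $\mathbf v_t$ be $\chi(S_t)\mathbf u_{S_t}$ placed in block $i_t$, and let $K(x)=\frac2\pi\arcsin(rx)$. By (3), each sign equals $\sqrt\kappa\,\varepsilon\theta_0$ plus a residual uncorrelated with $\theta_0$. The residual covariance has quadratic form
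$$R(\mathbf a)=\alpha|\mathbf a|^2+\sum_{t,t'}a_ta_{t'}\Big[K\big(\varepsilon^2+(1-\varepsilon^2)\mathbf v_t\cdot\mathbf v_{t'}\big)-\kappa\varepsilon^2\Big].$$
The LMMSE error for $\theta_0$ is therefore
$$\frac1{1+\kappa LJ},\qquad J=\max_{\mathbf a\ne0}\frac{(\sum_ta_t)^2}{N\,R(\mathbf a)}.\tag{15}$$
We will also use
$$K(1)-K(1-\varepsilon^2)\le\tfrac2\pi\arccos(1-\varepsilon^2)\le\varepsilon.\tag{16}$$

*Part 1.* Use every member of the cancelling family once in every block, and take all $a_t=1$. Expanding in powers, (7) gives $\sum_{t,t'}K((1-\varepsilon^2)\mathbf v_t\cdot\mathbf v_{t'})\le\beta N$, since each power contributes a nonnegative amount.

It remains to sum
$$K(\varepsilon^2+(1-\varepsilon^2)p)-K((1-\varepsilon^2)p)-\kappa\varepsilon^2,\qquad p=\mathbf v_t\cdot\mathbf v_{t'}.$$
For $t=t'$, this is at most $\varepsilon$ by (16). For $|x|\le1/2$ we have $K'(x)-\kappa\le x^2$. So it is at most $\varepsilon^2$ for distinct indices in one block, and at most $\varepsilon^6$ across blocks. Hence
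$$1/J\le\alpha+\beta+\varepsilon+k\varepsilon^2+N\varepsilon^6\le\alpha+\beta+3/\sqrt L.$$
Adding the contribution $L^{-3/2}$ of the other coordinates to (15) gives (8).

*Part 2.* Let $\mathbf T_l=\sum_ta_t\mathbf v_t^{\otimes l}$ and $w_l=c_lr^l(1-\varepsilon^2)^l$ for odd $l$. The expression displayed in Part 1 is a power series in $p$ with nonnegative coefficients. By the Schur product theorem,
$$R(\mathbf a)\ge\alpha|\mathbf a|^2+\sum_lw_l|\mathbf T_l|^2,\qquad \alpha+\sum_lw_l\ge1-\varepsilon,\tag{17}$$
where the second inequality follows from (16).

Let $\mathrm E_t$ denote the average over $S_t^l$. For odd $l$ and any real function $\psi$ on $\Omega^l$,
$$\Big|\sum_ta_t\chi(S_t)\,\mathrm E_t\psi\Big|\le|\mathbf T_l|\Big(\sum_t\mathrm E_t\psi^2\Big)^{1/2}.\tag{18}$$
To see this, let $\Delta$ be the common set size. In each block, consider the tensor that equals $\Delta^{-l/2}\psi$ on the tuples covered by a set $S_t^l$ from that block, and is zero elsewhere. Its inner product with $\mathbf T_l$ is the sum on the left, and its squared norm is at most $\sum_t\mathrm E_t\psi^2$.

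Let $m_l=\sum_ta_t\chi(S_t)\mathrm E_t\psi_l$. Decodability implies $m_l\to\sum_ta_t$. Apply (18) to $\psi_l$, and to $\psi_l-\psi_{l-2}$, where $\psi_{l-2}$ ignores the last two entries. This gives
$$|m_l|\le\sqrt N\,|\mathbf T_l|,\qquad|m_l-m_{l-2}|\le\sqrt{8N\eta^{l-2}}\;|\mathbf T_l|.$$
Telescoping and the Cauchy–Schwarz inequality now show that, for every odd $l$,
$$\frac{|\sum_ta_t|}{\sqrt N}-\lambda\sqrt{R(\mathbf a)}\le|\mathbf T_l|,\qquad \lambda^2=8\sum_{i\ge3,\ i\text{ odd}}\frac{\eta^{i-2}}{w_i}\le\frac{C\eta}{r^3}.$$
The bound on $\lambda$ uses $\eta\le r/4$ and $r(1-\varepsilon^2)\ge r/2$.

The same left side is also at most $|\mathbf a|$. By (17), it is therefore at most $\sqrt{R(\mathbf a)/(1-\varepsilon)}$. Thus $J\le((1-\varepsilon)^{-1/2}+\lambda)^2$, and (15) gives (9). ∎

## Appendix D: Proof of Theorem 2

Given $0<\eta\le r/4$ and integers $L\ge4$ and $\tau\ge1$, define
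$$\ell=\lceil28\tau/\eta\rceil,\quad D=4\ell^2L,\quad q=2^{4\ell^2+2},\quad k=q^{3L},\quad N=kL^2.$$
For an input graph on $n$ vertices, the parameters will be chosen so that $N\le\log_2n$.

*Step 1: A code that hides a sign.* Choose independent uniform linear functionals $p_0,\dots,p_D$ on $\mathbb F_q^{3L}$. For a message $w\in\mathbb F_q^{3L}$, put $\chi(w)=(-1)^{\operatorname{Tr}p_0(w)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathbf y_w$ be the unit-norm indicator of $\{(i,p_i(w)):1\le i\le D\}$. We claim that some choice satisfies
$$\mathbf y_w\cdot\mathbf y_{w'}\le\ell^{-2}\ \ (w\ne w'),\qquad\sum_{l\text{ odd}}c_l\Big|\sum_w\chi(w)\mathbf y_w^{\otimes2l}\Big|^2\le\frac{Ck}{\sqrt L}.\tag{19}$$
There are three possible failures.

1. Some nonzero message is a zero of $4L$ of $p_1,\dots,p_D$. This has probability at most $q^{3L}2^Dq^{-4L}=4^{-L}$. Otherwise, the first bound holds.
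2. The functional $p_0$ lies in the span of $2L$ of the others. This has probability at most $2^Dq^{-L}=4^{-L}$. Otherwise, $\chi$ sums to zero on each fiber of any $2L$ or fewer of them, so the terms with $l\le L$ vanish.
3. The terms with $l>L$ sum to more than $3k\sum_{l>L}c_l$. Given $p_1,\dots,p_D$, we have $\mathrm E[\chi(w)\chi(w')]=0$ for $w\ne w'$, so each squared norm has mean $k$. This failure thus has probability at most $1/3$.

The probabilities sum to less than one, and $\sum_{l>L}c_l\le C/\sqrt L$, which proves the claim. Since $D\le\log_2k$ and $k\le\log_2n$, a search through all $k^{D+1}$ choices finds such a code in time $n^{o(1)}$.

*Step 2: The signed system.* Let $D'$ be the least multiple of $D$ with $D'\ge(\log_2n)/\tau$. Repeat the $D$ code positions equally often to obtain length $D'$. Call each pair (position, symbol) a *color*. A message $w$ then defines a set $C_w$ of $D'$ colors, and $|C_w\cap C_{w'}|\le D'/\ell^2$ for $w\ne w'$.

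Split the vertices of the graph into $qD'$ nearly equal classes, one for each color. For every $w$ and every $D'$-clique $U$ whose colors are exactly $C_w$, include the set $U\times C_w$ with sign $\chi(w)$. If there is no such set, reject. The system and the instance of Proposition 1 are built in time $n^{O(D')}$, which is $n^{o(\log n)}$ if $\tau\to\infty$.

*Step 3: Planted graphs.* There are $O(\log^2n)$ classes, so the planted clique meets all of them with probability $1-o(1)$. Choose one clique vertex of each color. This gives one member for every message, with inner products $(\mathbf y_w\cdot\mathbf y_{w'})^2$. By (19), these $k$ members are $\beta$-cancelling with $\beta=C/\sqrt L$.

*Step 4: Random graphs.* Consider the graphs on $v$ of the $n$ vertices that are unions of at most $N$ cliques. There are at most $n^v2^{Nv}\le n^{2v}$ of them. One with more than $3v\log_2n$ edges is contained in $\mathcal G(n,1/2)$ with probability at most $n^{-3v}$. Summing over $v$, no such dense union is present, with probability $1-o(1)$. Assume this event.

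Take any $N$ members $U_t\times C_{w_t}$, and form the union of the cliques $U_t$. Every induced subgraph of this union is again a union of at most $N$ cliques. Repeatedly deleting a vertex of least degree therefore orders the vertices so that each has at most $6\log_2n\le6\tau D'$ later neighbors.

For a vertex $x$, let $\Lambda(x)$ consist of the messages $w$ such that at least $\eta D'/4$ colors of $C_w$ occur among the later neighbors of $x$. Then $|\Lambda(x)|<\ell$. Otherwise, inclusion–exclusion on $\ell$ of these messages would show that the later neighbors have at least
$$\frac{\ell\eta D'}4-\binom\ell2\frac{D'}{\ell^2}\ge\Big(7\tau-\frac12\Big)D'>6\tau D'$$
colors, which is impossible.

Given $l$ (vertex, color) pairs, the decoder takes the earliest sampled vertex $x$. It outputs $\chi(w)$ for some $w\in\Lambda(x)$ such that $C_w$ contains all sampled colors, and $+1$ if there is none. For samples from $U_t\times C_{w_t}$, it can err in two ways.

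- The message $w_t$ is not in $\Lambda(x)$. Then all sampled vertices are among the last $\lceil\eta D'/4\rceil\le\eta D'/2$ vertices of $U_t$. This has probability at most $(\eta/2)^l$.
- Another message in $\Lambda(x)$ matches all sampled colors. The colors are independent of the sampled vertices, so this has probability at most $\ell\cdot\ell^{-2l}\le(\eta/2)^l$.

Thus every sequence of $N$ members is $\eta$-decodable.

*Step 5: Parameters.* For part a), suppose that an algorithm has constant ratio $\rho<1/\alpha$. Choose constants $\eta$ small and $L$ large so that $\Gamma>\rho$. Let $\tau$ be the largest integer for which $N\le\log_2n$. Then $\tau\to\infty$, and the test described after Proposition 1 contradicts the SPCH.

For part b), take $\gamma=L$ and $\eta=1/8$. Then $r\ge4/5$ and $\alpha\le L^{-1/2}$, so $\Gamma\ge c\sqrt L$. On the other hand, $\log P\le C\tau^2L$. If $\rho(P)=o(\sqrt{\log P})$ is computable, then for each $\tau$ we can compute an $L(\tau)$ with $\rho(P)\le\Gamma/2$. Given $n$, take the largest $\tau\le n$ for which this computation ends within $n$ steps and $N\le\log_2n$. Again $\tau\to\infty$, and the same test contradicts the SPCH. ∎

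## Appendix E: Proof of Theorem 3

We use the following consequence of the PCP theorem and parallel repetition [21], [22]. A label cover instance is a biregular bipartite graph on $X\cup Y$, with a map from the labels of $x$ to those of $y$ for each edge $xy$. An edge is satisfied if its map sends the label of $x$ to that of $y$. For every $\delta>0$ and suitable constant label sets, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges.

Given $\rho<1/(1-\kappa)$, put $\beta=1-\alpha-\kappa$. Fix $\eta\le r/4$ and $L$ so that $\Gamma>\rho$. The constants $B$, $h$ and $\delta$ are chosen below.

*An expanding instance.* Take the vertex sets $X^h$ and $Y^h$, where a label assigns an old label to each entry. Create one edge for every old edge $xy$, every position for $x$ and for $y$, and every filling of the other entries. It checks the old constraint at those positions. Then make $|Y|^h$ copies of each left vertex and $|X|^h$ copies of each right vertex, copying each edge to all pairs of copies.

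The result is a $\Delta$-regular bipartite multigraph on $k$ vertices, with at most $h^2$ parallel edges between two vertices. By taking disjoint copies of the input, we may assume $h^2/\Delta\le\eta^2$.

Satisfiability is preserved. So is the bound $\delta$, because each old vertex can take its label from a random copy of a random tuple containing it. The normalized second singular value is at most $1/h$. Indeed, on each side, conditioning a mean-zero function on one entry at a random position, and averaging over the position, reduces its norm by a factor of at least $\sqrt h$.

*The signed system.* For each vertex $v$ and each label of $v$, include the set of pairs $(e,y)$, where $e$ is an edge at $v$ and $y$ is the old right label induced on $e$. Give left vertices the sign $+1$ and right vertices the sign $-1$.

A satisfying labeling gives $k$ members with inner products at most $h^2/\Delta\le1/4$ and $\sum\chi(S)\mathbf u_S=0$. Those of equal sign are disjoint, so $|\sum\chi(S)\mathbf u_S^{\otimes l}|^2\le k$ for all odd $l$. Since $\sum_{l\ge3}c_lr^l=\beta$, this family is $\beta$-cancelling.

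*Decoding.* Suppose instead that no labeling satisfies more than a fraction $\delta$ of the edges. Take any $kL^2$ members, of which $n_v$ belong to vertex $v$. The mean of $n_v$ on each side is at most $2L^2$.

For $l\ge3$, the sampled edges reveal their common vertex, and hence its sign, unless they are all parallel. This has probability at most $(h^2/\Delta)^{l-1}\le\eta^l$.

For $l=1$, decode $(e,y)$ to the sign of the endpoint that uses it. If both endpoints use it, call $e$ *conflicted* and choose the endpoint with larger $n_v$. For a uniform edge $vw$, the error probability is at most
$$\mathrm E\big[\min(n_v,n_w)\,\mathbf 1\{vw\text{ is conflicted}\}\big].$$
Conflicted edges with $n_v,n_w\le B$ form a fraction at most $B^2\delta$, as is seen by giving each vertex a random one of its used labels. They contribute at most $B^3\delta$. By the singular value bound, edges with $n_v>B$ contribute at most
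$$\mathrm E\big[\sqrt{n_v}\,\mathbf 1\{n_v>B\}\sqrt{n_w}\big]\le\frac{2L^2}{\sqrt B}\cdot\sqrt2L+\frac{2L^2}h,$$
and the same holds for $n_w>B$.

The total is at most $B^3\delta+6L^3/\sqrt B+4L^2/h$. Choosing $B$ and $h$ large, and then $\delta$ small, makes it at most $\eta$. An algorithm with ratio $\rho$ would now solve label cover with one-sided error, by the test after Proposition 1. This would give $\mathsf{NP}=\mathsf{RP}$. ∎
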